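\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\W}{\mathbb W}
\newcommand{\E}{\mathbb E}
\newcommand{\K}{\mathcal K}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}
\title{Only i.i.d.\ Noise Is Forgotten Faster Than Exponentially}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider fully observed plants driven by stationary noise, and ask whether some noise that is not i.i.d.\ is forgotten by every plant within a finite window, or at least faster than exponentially. The answer is no. For every such noise, we give a two-state plant on which all filters with window $N$ have an error bounded below by an exponential in $N$, and a control problem with the same property for the loss of all policies with window $N$. No Markov, mixing or positivity assumption is needed. For a positive continuous noise kernel on a finite alphabet, the worst rate over plants is $\sup_j\delta_j^{1/j}$ up to constant factors, where $\delta_j$ is the sensitivity of the kernel to the noise $j$ steps back. The proofs rest on a correlation inequality for arbitrary random variables: single-site conditioning can carry dependence from one end of a chain to the other, at a universal cost per site.
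\end{abstract}

\section{Introduction}
When a plant is driven by i.i.d.\ noise, its current state is all that a controller needs. When the noise is correlated, earlier states and controls say something about the next disturbance, and a practical controller keeps a finite window of them. Existing theory gives conditions under which the cost of this truncation is small. In this paper, we study how small it can be.

We use the model of Leon and Kara \cite{LK}. The state evolves as
\[
x_{n+1}=f(x_n,u_n,w_n),
\]
where $(w_n)_{n\in\mathbb Z}$ is a stationary process with values in $\W$ and $x_0$ is independent of it. We call $f$ the plant. The state space is countable and the control space is finite. We take $\W$ finite, with $q$ elements, until Corollary~\ref{cor:dich}, which covers standard Borel spaces. The full history and the window of length $N$ are
\[
I_n=(x_{[0:n]},u_{[0:n-1]}),\qquad h_n=(x_{[n-N:n]},u_{[n-N:n-1]}).
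\]
A policy draws $u_n$ from a distribution that depends on $I_n$. An \emph{$N$-window policy} draws it from a distribution that depends only on $n$ and $h_n$. We normalize total variation so that $\|\mu-\nu\|_{TV}=2\max_A|\mu(A)-\nu(A)|$, and define the filter error of the plant by
\[
e_N(f):=\sup_\gamma\,\sup_{n\ge N}\,\inf_\phi\,
\E^\gamma\big\|P(w_n\in\cdot\mid I_n)-\phi(h_n)\big\|_{TV}.
\]
Here $\gamma$ is a policy and $\phi$ is any map from windows to distributions on $\W$. A lower bound on $e_N(f)$ therefore applies to every finite-memory filter, however it is initialized.

For i.i.d.\ noise, $e_N(f)=0$ for all $N$ and $f$. Our question is the following.
\begin{quote}
\emph{Is there any other noise for which $e_N(f)$ vanishes for large $N$, or decays faster than exponentially, for every plant $f$?}
\end{quote}
There are plausible candidates. A process can be both Markov and $1$-dependent without being i.i.d. Its past is then quickly forgotten both by a plant that reveals the noise completely and by a plant that reveals nothing. With infinite-order noise, one has infinitely many parameters with which to arrange further cancellations. We show that no such arrangement works.

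\subsection{Literature Review}
Near optimality of finite-window policies under filter stability is developed in \cite{KY}. Exponential forgetting for hidden Markov models follows from a Dobrushin condition \cite{MY} or from observability \cite{GMR}, and exponential continuity rates for factors of H\"older Gibbs measures are proved in \cite{Pir}. For controlled systems with infinite-order noise, \cite{LK} bounds the filter error and the performance loss by a stretched exponential in $N$, assuming that $\delta_j$ decays geometrically with small enough constants. These are upper bounds. The lower bounds we know of concern specially constructed models, as in \cite{GMR}. Leon and Kara also remark that finite-order noise still calls for the whole state history. Our results give a quantitative form of this remark for every noise that is not i.i.d.

Burke and Rosenblatt \cite{BR} found Markov chains that are not i.i.d.\ but all of whose instantaneous functions are Markov. Thus a fixed function of the noise need not expose long memory. A controller, however, can vary the function over time.

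The closest predecessors of our correlation inequality are qualitative. Geiger and Heckerman \cite{GH} prove that the relation ``dependent under some conditioning'' is transitive for strictly positive binary distributions and for regular Gaussian ones. They also show that it fails on larger alphabets if one conditions only on exact values. In algebraic terms, our quantities $D_n$ are Rayleigh differences of multiaffine polynomials, up to sign. Such a difference vanishes identically exactly when the polynomial factors with the two variables separated, and in the determinantal case the differences obey resultant identities; see \cite[Proposition 2.2 and Theorem 3.1]{AV}. Lemma~\ref{lem:site}(a) is a quantitative relative of these facts. They give no rate along a long chain, and obtaining one is our main task. For the upper bound in Proposition~\ref{prop:kernel}, we borrow two standard devices: duplicated variables \cite{Leb}, and the expansion of a kernel into finite-order pieces, in the spirit of \cite{Kal}.

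\subsection{Contributions}
In Section~\ref{sec:dep}, we attach to the noise a number $\chi\in[0,1]$ that vanishes only in the i.i.d.\ case. Section~\ref{sec:chain} contains the main technical result, Theorem~\ref{thm:super}: dependence at one lag forces conditional dependence at all of its multiples, with a universal constant $c_0>0$ lost per time step. In Section~\ref{sec:filter}, we deduce that
\[
c_0\chi\le\liminf_{N}\,\sup_f e_N(f)^{1/N}\le\limsup_{N}\,\sup_f e_N(f)^{1/N}\le 2^q\sqrt\chi,
\]
and that a single two-state plant gives the lower bound. For positive continuous kernels the square root disappears, and $\chi$ is comparable to $\sup_j\delta_j^{1/j}$. The coefficients of \cite{LK} thus determine the rate, up to constant factors, for each individual noise. Section~\ref{sec:control} proves the same bounds for the performance loss and characterizes i.i.d.\ noise by them. Section~\ref{sec:learn} shows that the obstruction persists when a window model is learned from random exploration.

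\section{Conditional Dependence of the Noise}\label{sec:dep}
For functions $g_k:\W\to\mathbb R$, write $\langle g_i,\dots,g_j\rangle=\E\prod_{k=i}^jg_k(w_k)$, with the empty product equal to one. We identify sets with their indicators. For $n\ge1$, let
\[
D_n(g_0,\dots,g_n):=\langle g_0,\dots,g_n\rangle\langle g_1,\dots,g_{n-1}\rangle
-\langle g_0,\dots,g_{n-1}\rangle\langle g_1,\dots,g_n\rangle .
\]
This is linear in $g_0$ and in $g_n$, and is a quadratic form in each of the other arguments. For sets, it equals
\[
P(M)^2\,\Cov\big(1_{A_0}(w_0),1_{A_n}(w_n)\mid M\big),\qquad
M:=\{w_k\in A_k\text{ for }0<k<n\}.
\]

\begin{definition}[Dependence rate]
We set
\[
d_n:=\max_{A_0,\dots,A_n\subset\W}|D_n(A_0,\dots,A_n)|,\qquad \chi:=\sup_{n\ge1}d_n^{1/n}.
\]
\end{definition}

\begin{lemma}\label{lem:iid}
The noise is i.i.d.\ if and only if $\chi=0$.
\end{lemma}
\begin{proof}
Independence gives $D_n=0$. Conversely, suppose that all $d_n$ vanish and that blocks of length at most $n$ have independent coordinates. If $P(M)>0$, then $D_n=0$ gives $\langle A_0,\dots,A_n\rangle=\prod_kP(w_k\in A_k)$. If $P(M)=0$, both sides are zero. Induction and stationarity finish the proof.
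\end{proof}

\subsection{Chaining of Correlations}\label{sec:chain}
We would like to place many dependent blocks end to end and conclude that the two extreme variables are conditionally dependent. The difficulty is that the conditioning needed in one block can destroy the dependence in any other, since we assume no mixing. We handle this by optimizing over all chains at once. In a nearly optimal chain, a site cannot strongly affect two distant links, because it would then provide a shortcut between them.

Up to and including Proposition~\ref{prop:chain}, $(w_v)_{v\in V}$ is a finite family of $\W$-valued random variables with an arbitrary joint law $P$. A \emph{field} is a family $g=(g_v)_{v\in V}$ of functions $g_v:\W\to[1,2]$. Let $P_g$ be the probability measure proportional to $\prod_vg_v(w_v)\,P$. We write $g'\sim_kg$ if the two fields agree at all sites other than $k$. For sites $i,j,k$, not necessarily distinct, define
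\[
\alpha_{ij}(g):=\max_{F,G:\W\to[0,1]}\big|\Cov_g(F(w_i),G(w_j))\big|\le\tfrac14,\qquad
\alpha^k_{ij}(g):=\max_{g'\sim_kg}\alpha_{ij}(g').
\]

\begin{lemma}\label{lem:site}
Let $B=2^{11}$.
\begin{enumerate}
\item[(a)] $\alpha_{ik}(g)\,\alpha_{kj}(g)\le B\,\alpha_{ij}^k(g)$.
\item[(b)] If $g'\sim_kg$, then $|\alpha_{ij}(g')-\alpha_{ij}(g)|\le B\min\{\alpha_{ik}^j(g),\alpha_{kj}^i(g)\}$.
\item[(c)] Let $(g^t)_{t\in[0,1]}$ be fields that agree off $k$, with $g_k^t$ affine in $t$. For all but at most two of the $17$ values $t\in\{0,\frac1{16},\dots,1\}$,
\[
\alpha_{ij}(g^t)\ge2^{-12}\max\{\alpha_{ij}(g^0),\alpha_{ij}(g^1)\}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Expectations and covariances are under $P_g$ unless indicated, and a bar denotes centering. Fix $F=F(w_i)$ and $G=G(w_j)$ with values in $[0,1]$. On functions $H=H(w_k)$, consider the quadratic form
\[
Q(H):=\E[H]\,\E[HFG]-\E[HF]\,\E[HG],
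\]
and let $Q(H,H')$ be the associated symmetric bilinear form. Adding constants to $F$ or $G$ does not change $Q$.

If $g'\sim_kg$ and $H=g_k'/g_k$, then $Q(H)=(\E H)^2\Cov_{g'}(F,G)$, so $|Q(H)|\le4\alpha_{ij}^k(g)$. If $|H|,|H'|\le1$, the four functions $\frac32\pm\frac18g_kH\pm\frac18g_kH'$ take values in $[1,2]$, and
\[
\tfrac18Q(H,H')=\sum_{\sigma,\sigma'=\pm1}\sigma\sigma'\,
Q\Big(\frac3{2g_k}+\frac{\sigma H}8+\frac{\sigma'H'}8\Big).
\]
Hence $|Q(H,H')|\le128\,\alpha_{ij}^k(g)$. Direct computation gives
\[
Q(\bar H)=-\Cov(F,H)\Cov(G,H),\qquad 2Q(1,\bar H)=\E[\bar F\bar G\bar H].
\]
For $H$ with values in $[0,1]$, we conclude that
\begin{equation}\label{eq:three}
|\Cov(F,H)\Cov(G,H)|\le128\,\alpha_{ij}^k(g),\qquad
|\E[\bar F\bar G\bar H]|\le256\,\alpha_{ij}^k(g).
\end{equation}

(a) Choose $[0,1]$-valued functions with $\Cov(F,H_1)=\alpha_{ik}(g)$ and $\Cov(G,H_2)=\alpha_{kj}(g)$. If $|\Cov(G,H_1)|\ge\alpha_{kj}(g)/4$, take $H=H_1$. If $|\Cov(F,H_2)|\ge\alpha_{ik}(g)/4$, take $H=H_2$. If neither holds, take $H=(H_1+H_2)/2$, which retains at least $3/8$ of each covariance. In all cases $|\Cov(F,H)\Cov(G,H)|\ge\alpha_{ik}(g)\alpha_{kj}(g)/8$, and \eqref{eq:three} applies.

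(b) The density $dP_{g'}/dP_g$ is a function of $w_k$ with mean one and values in $[0,4]$. We can write it as $1+4\bar H$ with $0\le H\le1$. Then
\[
\Cov_{g'}(F,G)=Q(1+4\bar H)=\Cov(F,G)+4\,\E[\bar F\bar G\bar H]-16\Cov(F,H)\Cov(G,H).
\]
The third moment is symmetric in its arguments, so \eqref{eq:three} with $j$ and $k$ interchanged bounds it by $256\,\alpha^j_{ik}(g)$. The last term is at most $4\alpha_{ik}(g)$ in absolute value. The covariance thus changes by at most $1028\,\alpha_{ik}^j(g)$, uniformly in $F$ and $G$. Interchanging $i$ and $j$ gives the other bound.

(c) Let $\alpha$ be the maximum on the right, and choose $F,G$ that attain it. Let $z(t)\in[1,2]$ be the mean of $g^t_k(w_k)$ under the field that equals $g^0$ off $k$ and equals $1$ at $k$. Then $z(t)^2\Cov_{g^t}(F,G)$ is a polynomial in $t$ of degree at most two, whose modulus is at least $\alpha$ at one endpoint. The Lagrange basis polynomials of any three grid points are bounded by $16^2$ on $[0,1]$. Among any three grid points, therefore, there is one where the modulus is at least $\alpha/768$. At that point $\alpha_{ij}(g^t)\ge\alpha/3072$.
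\end{proof}

\begin{prop}\label{prop:chain}
Let $\theta=2^{-110}$. Let $i_0,\dots,i_p$ be sites, with $p\ge1$, and let $g,g^1,\dots,g^p$ be fields. Let $r$ be the number of pairs $(s,v)$ with $g_v^s\ne g_v$. Then
\begin{equation}\label{eq:chain}
\max_{g'}\alpha_{i_0i_p}(g')\ \ge\ \theta^{\,p+r}\prod_{s=1}^p\alpha_{i_{s-1}i_s}(g^s).
\end{equation}
\end{prop}
\begin{proof}
We call the data in the statement a \emph{chain}, and the right side of \eqref{eq:chain} its \emph{score}. The chain has \emph{reference field} $g$. Its $s$-th \emph{link} joins $i_{s-1}$ to $i_s$, carries the field $g^s$, and has \emph{weight} $b_s=\alpha_{i_{s-1}i_s}(g^s)\le1$. Sites may be repeated.

Fix the two endpoints, and let $S^*\le1$ be the supremum of the scores of all chains between them. We may assume $S^*>0$. Take a chain with score $S>S^*/2$. We will show that it has $p=1$ and $r=0$. Its only link then has weight $S/\theta>S^*$, which proves the proposition.

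\emph{Step 1: a site has a significant effect on at most seven links.} Fix a site $k$, and put
\[
\iota_s:=\max_{g'\sim_kg^s}\Big|\frac{\alpha_{i_{s-1}i_s}(g')}{b_s}-1\Big|.
\]
Let $s<s'$. By Lemma~\ref{lem:site}(b), there are fields $g'\sim_{i_s}g^s$ and $g''\sim_{i_{s'-1}}g^{s'}$ with
\[
\alpha_{i_{s-1}k}(g')\ge\iota_sb_s/B,\qquad \alpha_{k\,i_{s'}}(g'')\ge\iota_{s'}b_{s'}/B .
\]
Replace the links $s,\dots,s'$ by these two links through $k$. This lowers $p$ by $s'-s-1$ and raises $r$ by at most two. The new score is at least $S\,\theta^{3-(s'-s)}\iota_s\iota_{s'}/B^2$, and it is less than $2S$. Therefore
\[
\iota_s\iota_{s'}\le2B^2\theta^{\,s'-s-3}.
\]
Let $s_0$ maximize $\iota_s$, and let $T_k=\{s:|s-s_0|\le3\}$. For $s\notin T_k$ we have $\iota_s^2\le\iota_s\iota_{s_0}\le2B^2\theta^{|s-s_0|-3}$. Hence
\begin{equation}\label{eq:local}
|T_k|\le7,\qquad\sum_{s\notin T_k}\iota_s\le2\sqrt2\,B\sum_{m\ge1}\theta^{m/2}<\tfrac12 .
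\end{equation}

\emph{Step 2: a chain with $p+r>1$ can be improved.} We first select a site $k$ and a marked link, whose field we denote by $g^\star$.
\begin{itemize}
\item If $r\ge1$, choose $(s,k)$ with $g^s_k\ne g_k$ and mark link $s$.
\item If $r=0$ and $p\ge2$, let $k=i_1$. Replace the first two links by one marked link from $i_0$ to $i_2$. By Lemma~\ref{lem:site}(a), we can give it a field $g^\star\sim_kg$ for which its weight is at least $b_1b_2/B$.
\end{itemize}
Let $g_k^t=(1-t)g_k+tg_k^\star$. We install $g_k^t$ at site $k$ in the reference field, in the marked link, and in every unmarked link whose field equals $g_k$ at $k$. All other links are left as they are.

Apply Lemma~\ref{lem:site}(c) to the marked link and to the modified unmarked links in $T_k$. There are at most eight of these, so they exclude at most $16$ of the $17$ grid values of $t$. For a remaining value, each of them keeps at least a fraction $2^{-12}$ of its weight. Every other modified link $s$ keeps at least a fraction $1-\iota_s$, and by \eqref{eq:local} the product of these fractions is at least $1/2$.

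In the first case, $p$ is unchanged and $r$ has decreased by at least one. In the second, $r$ is again zero and $p$ has decreased by one. In both cases the new score is at least
\[
B^{-1}\cdot2^{-96}\cdot\tfrac12\cdot\theta^{-1}S=4S>S^*,
\]
a contradiction.
\end{proof}

We now return to the stationary noise and pass from fields to sets.

\begin{theorem}\label{thm:super}
Let $c_0=2^{-118}$. For every stationary noise and all positive integers $n_1,\dots,n_p$ with sum $n$,
\[
d_n\ge c_0^{\,n}\,d_{n_1}\cdots d_{n_p}.
\]
The constant does not depend on the alphabet or on the number of factors.
\end{theorem}
\begin{proof}
Let $V=\{0,\dots,n\}$ and $i_s=n_1+\dots+n_s$. Every quadratic form satisfies
\[
Q(H)=2Q(1+H)-4Q(1+H/2)+2Q(1).
\]
Start from sets that attain $d_{n_s}$. By this identity, we can replace the interior indicators one at a time by $[1,2]$-valued functions, losing a factor of at most $8$ in $|D_{n_s}|$ each time. Dividing by the squared normalizing constant, which is at most $4^{n_s-1}$, turns $D_{n_s}$ into a covariance. By stationarity we obtain a field $g^s$, equal to $1$ outside $\{i_{s-1}+1,\dots,i_s-1\}$, with
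\[
\alpha_{i_{s-1}i_s}(g^s)\ge32^{-n_s}d_{n_s}.
\]
With the reference field identically one, $p+r\le n$. Proposition~\ref{prop:chain} therefore gives a field $g$ with
\begin{equation}\label{eq:soft}
\alpha_{0n}(g)\ge(\theta/32)^n\,d_{n_1}\cdots d_{n_p}.
\end{equation}

It remains to bound $\alpha_{0n}(g)$ in terms of $d_n$. Let $R$ be the law tilted by $g_1,\dots,g_{n-1}$ only. For $F(w_0),G(w_n)\in[0,1]$, put
\[
F'=(F-\E_gF)\,g_0,\qquad G'=\big(G-\E_R[Gg_n]/\E_R[g_n]\big)\,g_n .
\]
Since $\E_R[F'g_n]=0$ and $\E_R[G']=0$, we have $\Cov_g(F,G)=\Cov_R(F',G')/\E_R[g_0g_n]$. Each of $F'$ and $G'$ ranges in an interval of length two, and all normalizing constants are at least one. By bilinearity,
\[
\alpha_{0n}(g)\le4\max_{A_0,A_n}|D_n(A_0,g_1,\dots,g_{n-1},A_n)|.
\]
Next, $g_k=2\int_0^11_{\{g_k>2t\}}\,dt$ is an integral of nested indicators. For $A\subset A'$, every quadratic form satisfies
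\[
2Q(1_A,1_{A'})=Q(1_A)+Q(1_{A'})-Q(1_{A'\setminus A}).
\]
Hence $|Q(g_k)|\le6\max_A|Q(1_A)|$. Applying this in each interior argument gives $\alpha_{0n}(g)\le6^nd_n$. The theorem follows from \eqref{eq:soft}, because $\theta/192\ge c_0$.
\end{proof}

\subsection{Rate of Forgetting of the Noise Filter}\label{sec:filter}
We put $\lambda_\ell:=c_0d_\ell^{1/\ell}$, so that $\sup_\ell\lambda_\ell=c_0\chi$. The next lemma provides two histories that share a window but lead to different predictions.

\begin{lemma}\label{lem:pair}
Suppose $d_\ell>0$, let $N\ge0$, and let $n$ be the least multiple of $\ell$ with $n\ge N+2$. Let $A_0,\dots,A_n$ attain $d_n$, and let $M=\{w_k\in A_k\text{ for }0<k<n\}$. For $b\in\{0,1\}$, set
\[
M_b=M\cap\{1_{A_0}(w_0)=b\},\qquad P_b=P(M_b),\qquad\tau_b=P(w_n\in A_n\mid M_b).
\]
Then $n\le N+\ell+1$, and
\[
\min\{P_0,P_1\}\,|\tau_1-\tau_0|\ge d_n\ge\lambda_\ell^{\,N+\ell+1}.
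\]
\end{lemma}
\begin{proof}
Theorem~\ref{thm:super} gives $d_n\ge\lambda_\ell^n>0$, which forces $P_0,P_1>0$. Expanding the definition gives $D_n(A_0,\dots,A_n)=P_0P_1(\tau_1-\tau_0)$.
\end{proof}

The \emph{query plant} $f_*$ has states $\{0,1\}$, controls $u\subset\W$, and dynamics $x_{n+1}=1_{u_n}(w_n)$. For binary noise it carries the same information as the plant $x_{n+1}=u_nw_n$ with $u_n\in\{0,1\}$, which either probes an on/off channel or stays idle.

For the upper bounds, let $\varepsilon\ge0$ be the largest number such that, for every $m$, each noise word of length $m$ has probability at least $\varepsilon^m$. Define
\[
\bar\lambda:=2^q\min\{\sqrt\chi,\ \chi/\varepsilon\},
\]
where the second entry is omitted if $\varepsilon=0$.

\begin{theorem}\label{thm:filter}
For every stationary noise, the following hold.
\begin{enumerate}
\item[(a)] For all $N\ge0$ and $\ell\ge1$, we have $e_N(f_*)\ge2\lambda_\ell^{\,N+\ell+1}$. In particular, $\liminf_Ne_N(f_*)^{1/N}\ge c_0\chi$.
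\item[(b)] If $\bar\lambda<1$, then $e_N(f)\le2\bar\lambda^{N+1}/(1-\bar\lambda)$ for every plant $f$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Assume $d_\ell>0$ and use the notation of Lemma~\ref{lem:pair}. Apply the controls $u_k=A_k$ for $k<n$. On $M$ we have $x_2=\dots=x_n=1$. Since $n-N\ge2$, the window $h_n$ is constant on $M$, and so $\phi(h_n)(A_n)$ equals some constant $z$ there. The full-history filter gives $A_n$ probability $\tau_b$ on $M_b$. The expected error is therefore at least
\[
2P_0|\tau_0-z|+2P_1|\tau_1-z|\ge2\min\{P_0,P_1\}\,|\tau_1-\tau_0|.
\]

(b) Let $C_k=\{w:f(x_k,u_k,w)=x_{k+1}\}$. Under any policy, the likelihood of $I_n$ as a function of the noise is proportional to $\prod_{k<n}1_{C_k}(w_k)$. Treating the realized sets as fixed, define for $0\le m\le n$
\[
Z_m=\langle C_{n-m},\dots,C_{n-1}\rangle,\qquad
\pi_n^m(A)=\langle C_{n-m},\dots,C_{n-1},A\rangle/Z_m .
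\]
Then $\pi_n^n=P(w_n\in\cdot\mid I_n)$, while $\pi_n^N$ is a function of $h_n$. Moreover,
\begin{equation}\label{eq:incr}
\pi_n^m(A)-\pi_n^{m-1}(A)=\frac{D_m(C_{n-m},\dots,C_{n-1},A)}{Z_mZ_{m-1}} .
\end{equation}
Since $w_k\in C_k$ always, the probability that $(C_{n-m},\dots,C_{n-1})$ equals a given sequence of sets is at most the value of $Z_m$ for that sequence. The sequence thus contributes at most $2\min\{Z_m,d_m/Z_{m-1}\}$ to $\E\|\pi_n^m-\pi_n^{m-1}\|_{TV}$. As $\varepsilon^m\le Z_m\le Z_{m-1}$, this is at most $2\min\{\sqrt{d_m},d_m/\varepsilon^m\}$. There are at most $2^{qm}$ sequences, so
\begin{equation}\label{eq:upper}
\E\|\pi_n^n-\pi_n^N\|_{TV}\le2\sum_{m>N}\bar\lambda^m .
\end{equation}
This proves (b).
\end{proof}

We next express $\chi$ through the coefficients of \cite{LK}. Let $\K(\cdot\mid\bar w)$ be the conditional law of the next noise value given the infinite past $\bar w$. Let $\delta_j$ be the largest value of $\|\K(\cdot\mid\bar w)-\K(\cdot\mid\bar w')\|_{TV}$ over pasts that differ only $j$ steps back, and put
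\[
\rho_*:=\sup_{j\ge1}\delta_j^{1/j}.
\]

\begin{prop}\label{prop:kernel}
Suppose that $\K$ is continuous in the product topology and that $\varepsilon>0$; the latter holds if $\K$ is strictly positive. Then
\[
\varepsilon^2\rho_*/8\le\chi\le16\rho_* .
\]
\end{prop}
\begin{proof}
Let $k_m$ be the conditional law of a noise value given the preceding $m$ values. It is an average of $\K$ over a cylinder, so $k_m\to\K$ uniformly. Put $\Lambda_0=k_0$ and $\Lambda_m=k_m-k_{m-1}$.

For the lower bound, \eqref{eq:incr} with singletons gives $\|\Lambda_m\|_{TV}\le2(\chi/\varepsilon^2)^m$ for $m\ge1$. Only the terms $\Lambda_m$ with $m\ge j$ depend on the value $j$ steps back. If $\chi\le\varepsilon^2/2$, it follows that $\delta_j\le8(\chi/\varepsilon^2)^j$. Otherwise, $\rho_*\le2\le4\chi/\varepsilon^2$.

For the upper bound, we may assume $\rho_*\le1/8$. Changing one coordinate at a time and using continuity gives
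\[
\|\Lambda_m\|_{TV}\le\sum_{j\ge m}\delta_j\le(2\rho_*)^m,\qquad m\ge1 .
\]
The law of $w_{[0:n]}$ is
\[
\sum_{\mathbf m}\ \prod_{t=0}^n\Lambda_{m_t}(w_t\mid w_{[t-m_t:t-1]}),\qquad0\le m_t\le t,
\]
and the term indexed by $\mathbf m$ has total variation at most $(2\rho_*)^{|\mathbf m|}$, where $|\mathbf m|=\sum_tm_t$. With an independent copy $w'$ of the noise,
\[
D_n=\tfrac12\,\E\Big[\big(1_{A_0}(w_0)-1_{A_0}(w_0')\big)\big(1_{A_n}(w_n)-1_{A_n}(w_n')\big)\prod_{0<k<n}1_{A_k}(w_k)1_{A_k}(w_k')\Big].
\]
Expand both copies. Call $s\in\{1,\dots,n\}$ a cut of $(\mathbf m,\mathbf m')$ if $t-\max\{m_t,m_t'\}\ge s$ for all $t\ge s$. At the first cut $s$, exchange $(w_t,m_t)$ with $(w_t',m_t')$ for all $t\ge s$. This involution preserves the signed weight and the set of cuts, and it reverses the sign of the integrand. Hence only pairs without a cut contribute.

For such a pair, the intervals $(t-\max\{m_t,m_t'\},t]$ cover $\{1,\dots,n\}$, so $L:=|\mathbf m|+|\mathbf m'|\ge n$. At most $2^{L+2n}$ pairs have a given value of $L$. We obtain
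\[
d_n\le\tfrac12\,4^n\sum_{L\ge n}(4\rho_*)^L\le(16\rho_*)^n. \qedhere
\]
\end{proof}

\begin{remark}
Without positivity, the square root in $\bar\lambda$ is needed. Consider the Markov chain on $\{0,1,2\}$ that moves from $1$ to $2$, and from either $0$ or $2$ to $1$ with probability $\sigma\in(0,1)$ and to $0$ otherwise. States $1$ and $2$ each have stationary mass $\sigma/(1+\sigma)$. The nonzero $2\times2$ minors of the transition matrix have rows $\{0,1\}$ or $\{1,2\}$. Their columns are $\{1,2\}$, with modulus $\sigma$, or $\{0,2\}$, with modulus $1-\sigma$. The Cauchy--Binet formula gives $d_n\le\sigma^n$, so $\chi\le\sigma$.

On the other hand, take $n=N+2$, $A_0=\{1\}$, $A_n=\{2\}$, and $A_k=\{1,2\}$ in between. The noise alternates on $M$, so $|\tau_1-\tau_0|=1$ and $P_0,P_1\ge\frac12\sigma^{(n+1)/2}$. The proof of Theorem~\ref{thm:filter}(a) gives $e_N(f_*)\ge\sigma^{(N+3)/2}$.
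\end{remark}

\section{Suboptimality of Finite-Window Policies}\label{sec:control}
A \emph{problem} consists of a plant, an initial distribution, and a cost $c(x,u)\in[0,1]$. Fix a discount factor $\beta\in(0,1)$. As in \cite{LK}, a policy $\gamma$ runs during the first $N$ steps, and costs are counted from time $N$ onward. This prevents the loss from being small merely because of discounting. If a policy $\psi$ takes over at time $N$, write
\[
J(\gamma,\psi)=\E\sum_{n\ge N}\beta^{n-N}c(x_n,u_n),\qquad
R_N:=\sup_\gamma\Big[\inf_{\psi\ N\text{-window}}J(\gamma,\psi)-\inf_\psi J(\gamma,\psi)\Big].
\]
A filter error does not by itself imply a loss. In particular, the window contains past controls, and a controller can use them to store information. The construction below makes such storage unprofitable.

\begin{theorem}\label{thm:control}
For every stationary noise, the following hold.
\begin{enumerate}
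\item[(a)] For all $N\ge0$ and $\ell\ge1$, there is a problem with two controls and at most $2(N+\ell)+7$ states for which
\[
R_N\ge\tfrac12\,\beta^{\ell+2}\lambda_\ell^{\,N+\ell+1}.
\]
\item[(b)] There is a single problem, with two controls and countably many states, for which $\liminf_NR_N^{1/N}\ge c_0\chi$.
\item[(c)] If $\bar\lambda<1$, every problem satisfies
\[
R_N\le\frac{2\beta}{(1-\beta)^2}\,\frac{\bar\lambda^{N+1}}{1-\bar\lambda}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Assume $d_\ell>0$, use the notation of Lemma~\ref{lem:pair}, and put $\tau=(\tau_0+\tau_1)/2$. We define a problem $\mathsf P_n$ with controls $\{0,1\}$. Its states are the pairs $(k,b)$ with $0\le k\le n$ and $b\in\{0,1\}$, two penalty states, and a cost-free absorbing state. It starts at $(0,0)$.

For $k<n$, the plant moves from $(k,b)$ to $(k+1,1_{A_k}(w_k))$ under either control, at cost $u$. At $(n,b)$ there is no cost, and the control is a guess of $1_{A_n}(w_n)$. A correct guess leads to the absorbing state. A wrong guess $1$ leads to a penalty state with cost $\tau$, and a wrong guess $0$ to one with cost $1-\tau$. Both penalty states lead to the absorbing state.

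Let $\gamma$ always apply the control $0$. The optimal continuation applies $0$ until time $n$ and then makes the Bayes guess given $x_{[0:n]}$. Its cost is $\beta^{n+1-N}$ times the Bayes risk.

Now let $\psi$ be an $N$-window policy, realized as $u_k=\psi_k(h_k,\xi_k)$ with independent randomizers $\xi_k$. Let $h^\circ$ be the window at time $n$ that arises on $M$ when all earlier controls are $0$. It is the same on $M_0$ and $M_1$. Define a guess $\tilde u$ to be $\psi_n(h^\circ,\xi_n)$ on $M$, and $u_n$ off $M$. On every path, the cost of $\psi$ is at least $\beta^{n+1-N}$ times the penalty that $\tilde u$ would incur. Indeed, if all controls before time $n$ are $0$, then $u_n=\tilde u$. Otherwise $\psi$ has already paid at least $\beta^{n-1-N}$, while penalties are at most one.

The guess $\tilde u$ is a function of $x_{[0:n]}$ and the randomizers, so off $M$ it does no better than the Bayes guess. On $M_b$, the risk of guessing $1$ minus that of guessing $0$ is $\tau-\tau_b$. These two differences have opposite signs and modulus $|\tau_1-\tau_0|/2$, whereas $\tilde u$ has the same distribution on $M_0$ and $M_1$. Its excess risk is therefore at least $\frac12\min\{P_0,P_1\}|\tau_1-\tau_0|$. We conclude that
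\[
R_N\ge\tfrac12\,\beta^{n+1-N}d_n,
\]
and Lemma~\ref{lem:pair} finishes the proof.

(b) Assume $\chi>0$. The construction of $\mathsf P_n$ uses only sets attaining $d_n>0$. Take the disjoint union of the problems $\mathsf P_n$ over all $n\ge2$ with $d_n>0$, and start in $\mathsf P_n$ with probability at least $n^{-2}$. The component is visible from the state, and the excess cost in each component is nonnegative. For every $\ell$ and $N$, the proof of (a) thus gives
\[
R_N\ge\frac{\beta^{\ell+2}\lambda_\ell^{\,N+\ell+1}}{2(N+\ell+1)^2}.
\]
Take $N$-th roots, let $N\to\infty$, and take the supremum over $\ell$.

(c) We follow the usual comparison with an approximate model \cite{KY,LK}. Consider the Markov decision process on windows in which the noise is drawn from $\pi^N_n$, defined arbitrarily on impossible windows. Let $\hat V\in[0,1/(1-\beta)]$ be its optimal value function. For any continuation $\psi$,
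\[
J(\gamma,\psi)-\E\hat V(h_N)=\sum_{n\ge N}\beta^{n-N}\,
\E\big[c(x_n,u_n)+\beta\hat V(h_{n+1})-\hat V(h_n)\big].
\]
Replacing the true conditional law of $w_n$ by $\pi_n^N$ changes the $n$-th expectation by at most $\frac\beta{2(1-\beta)}\E\|\pi_n^n-\pi_n^N\|_{TV}$. After this replacement, the Bellman equation makes every term nonnegative. It makes every term zero for the greedy policy, which is an $N$-window policy. Summing the errors for the two policies and using \eqref{eq:upper} proves the claim.
\end{proof}

\begin{corollary}\label{cor:rate}
Under the hypotheses of Proposition~\ref{prop:kernel}, let $E_N$ be either the supremum of $e_N(f)$ over plants or the supremum of $R_N$ over problems. Then
\[
2^{-121}\varepsilon^2\,\rho_*\le\liminf_NE_N^{1/N}\le\limsup_NE_N^{1/N}\le2^{q+4}\varepsilon^{-1}\rho_* .
\]
\end{corollary}
\begin{proof}
Combine Theorems~\ref{thm:filter} and~\ref{thm:control} with Proposition~\ref{prop:kernel}. If $\bar\lambda\ge1$, the upper bound holds because $E_N$ is bounded.
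\end{proof}

The rate is thus governed by the supremum of $\delta_j^{1/j}$, and not by its limit superior. One nonzero coefficient imposes a positive rate, even if all later coefficients vanish.

\begin{corollary}\label{cor:dich}
For a stationary noise on a standard Borel space, the following are equivalent.
\begin{enumerate}
\item[(i)] The noise is i.i.d.
\item[(ii)] $\liminf_Ne_N(f)^{1/N}=0$ for every two-state plant.
\item[(iii)] $\liminf_NR_N^{1/N}=0$ for every problem.
\item[(iv)] There is an $N$ such that $R_N=0$ for every problem with finitely many states.
\end{enumerate}
\end{corollary}
\begin{proof}
Under (i), the filter is constant and Markov policies are optimal, so (ii)--(iv) hold. If (i) fails, the product formula fails for some finite list of Borel sets. The partition generated by these sets quantizes the noise to a finite-valued stationary process that is not i.i.d., and this process has $\chi>0$ by Lemma~\ref{lem:iid}. A plant driven by the quantized noise is also a plant driven by the original noise. It has the same losses and at least the same filter error. Theorems~\ref{thm:filter}(a) and~\ref{thm:control}(a),(b) now contradict (ii)--(iv).
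\end{proof}

\subsection*{Discussion on the scope of the bounds}
The lower bounds assert that a difficult plant exists; a plant that ignores the noise has no loss. For filtering, one finite plant serves for all $N$. For control, we use either a finite plant of size linear in $N$ or one countable plant, and we do not claim that a single finite problem always suffices. If the window policy is in charge from time $0$ and costs are counted from then, the proof of Theorem~\ref{thm:control}(a) applies with an additional factor $\beta^N$. The upper bounds are informative only when $\bar\lambda<1$, and their purpose is to show that the lower bounds have the right order. We have not tried to optimize $c_0$.

\section{Learning}\label{sec:learn}
In \cite{LK}, Q-learning is run on the variables $(h_t,u_t)$ and converges, under an ergodicity condition, to the solution of a Markov model on windows. The learned policy is an $N$-window policy, so the lower bounds of Theorem~\ref{thm:control} apply to it for any amount of data. The fitted model is also inexact, even when the controls are chosen with no knowledge of the noise. We again take $\W$ finite.

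\begin{corollary}
Run the query plant with independent, uniformly distributed controls. For all $N\ge0$, $\ell\ge1$, $t\ge N+\ell+1$, and every transition kernel $\hat P$,
\[
\E\big\|P(x_{t+1}\in\cdot\mid I_t,u_t)-\hat P(\cdot\mid h_t,u_t)\big\|_{TV}
\ge2\,(2^{-q}\lambda_\ell)^{N+\ell+2}.
\]
In particular, the process $(u_t,x_{t+1})_{t\ge0}$ is Markov of some finite order if and only if the noise is i.i.d.
\end{corollary}
\begin{proof}
Assume $d_\ell>0$, and take $n$ and $A_0,\dots,A_n$ from Lemma~\ref{lem:pair}. The pair $(h_t,u_t)$ is a function of $(u_{[t-n:t]},x_{[t-n+1:t]})$. By Jensen's inequality, the left side can only decrease if we condition on these variables instead of $(I_t,u_t)$. The event that $u_{t-n+k}=A_k$ for all $0\le k\le n$ is independent of the noise and has probability $2^{-q(n+1)}$. Given this event, stationarity and the proof of Theorem~\ref{thm:filter}(a) bound the expected error below by $2d_n$. This proves the inequality.

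If the process is Markov of order $N$, the left side vanishes for a suitable $\hat P$. Then every $\lambda_\ell$ is zero, and Lemma~\ref{lem:iid} applies. The converse is immediate.
\end{proof}

\section{Conclusion}
We asked which stationary noises can be forgotten faster than exponentially by every plant, and found that only i.i.d.\ noise can. Dependence at any one lag can be carried to arbitrarily long lags by a suitable sequence of controls, at a fixed multiplicative cost per step. For positive continuous kernels, this identifies the worst-case rate of both the filter error and the performance loss as $\sup_j\delta_j^{1/j}$, up to constant factors. The best constant in Theorem~\ref{thm:super}, and the exact rate for a given noise, remain open.

\begin{thebibliography}{10}
\bibitem{LK} R.~H. Leon and A.~D. Kara, ``Discrete-time stochastic control beyond i.i.d.\ noise,'' arXiv:2611.14088, 2026.
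\bibitem{KY} A.~D. Kara and S.~Y\"uksel, ``Convergence of finite memory Q learning for POMDPs and near optimality of learned policies under filter stability,'' \emph{Mathematics of Operations Research}, vol.~48, no.~4, pp.~2066--2093, 2023.
\bibitem{MY} C.~McDonald and S.~Y\"uksel, ``Exponential filter stability via Dobrushin's coefficient,'' \emph{Electronic Communications in Probability}, vol.~25, 2020.
\bibitem{GMR} N.~Golowich, A.~Moitra, and D.~Rohatgi, ``Planning in observable POMDPs in quasipolynomial time,'' arXiv:2201.04735, 2022.
\bibitem{Pir} M.~Piraino, ``Projections of Gibbs states for H\"older potentials,'' \emph{Journal of Statistical Physics}, vol.~170, pp.~952--961, 2018.
\bibitem{BR} C.~J. Burke and M.~Rosenblatt, ``A Markovian function of a Markov chain,'' \emph{Annals of Mathematical Statistics}, vol.~29, pp.~1112--1122, 1958.
\bibitem{GH} D.~Geiger and D.~Heckerman, ``Dependence and relevance: A probabilistic view,'' 1993, arXiv:1611.02126.
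\bibitem{AV} A.~Al Ahmadieh and C.~Vinzant, ``Determinantal representations and the image of the principal minor map,'' arXiv:2205.05267, 2022.
\bibitem{Leb} J.~L. Lebowitz, ``GHS and other inequalities,'' \emph{Communications in Mathematical Physics}, vol.~35, pp.~87--92, 1974.
\bibitem{Kal} S.~Kalikow, ``Random Markov processes and uniform martingales,'' \emph{Israel Journal of Mathematics}, vol.~71, pp.~33--54, 1990.
\end{thebibliography}
\end{document}
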